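\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\di}{\,\mathrm{d}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}
\newtheorem*{definition}{Definition}

\title{A short proof of the minimax rate\\ in random coefficient regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Holzmann and Meister determined the pointwise minimax rate for the coefficient density in linear random coefficient regression when the design has polynomial tails. We give short proofs of their upper and lower bounds, for the same estimator and the same H\"older classes. Given the design, the mean of the estimator is a Riemann sum of a function of bounded variation, and so its risk is controlled by one statistic, the sum of the squared spacings. The lower bound comes from two densities which generate identical data unless some regressor is very large, and no divergence has to be computed. It also turns out that the estimator needs no trimming. For the roughest kernels admitted in the original upper bound a moment condition has to be added, which we show to be necessary.
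\end{abstract}

\section{Introduction}

Suppose that we observe $n$ i.i.d.\ pairs $(X_j,Y_j)$ from the random coefficient model
\begin{equation}\label{model}
Y_j=A_{0,j}+A_{1,j}X_j,\qquad j=1,\dots,n.
\end{equation}
The latent vectors $A_j=(A_{0,j},A_{1,j})$ are i.i.d.\ and independent of the regressors. The task is to estimate their Lebesgue density $f_A$ at a point $a\in\R^2$.

Nonparametric work on this model goes back to Beran and Hall \cite{BH}, and a Fourier estimator of $f_A$ was introduced in \cite{BFH}. Hoderlein, Klemel\"a and Mammen \cite{HKM} obtained rates for regressors with Cauchy-type tails. The effect of the design on the degree of ill-posedness is studied in a white noise model in \cite{HH}, while \cite{GG} and, recently, \cite{Ch} treat designs which miss an open set of directions. Our setting is that of Holzmann and Meister \cite{HM}.

\begin{ass}[Design density]\label{design}
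There are $\beta>0$ and $0<c_X<C_X$ such that the $X_j$ have a density $f_X$ with
\[
c_X(1+|x|)^{-\beta-2}\le f_X(x)\le C_X(1+|x|)^{-\beta-2},\qquad x\in\R .
\]
\end{ass}

The main result of \cite{HM}, Theorems 3.1 and 3.2 there, is that for $\beta>1$ the minimax squared risk over a H\"older class of order $\alpha$ has the order $n^{-2\alpha/((\alpha+2)(\beta+1))}$. We know of no other proof of it, and our purpose is to simplify both halves.

For the upper bound, \cite{HM} estimate the conditional bias with a weight that is singular at the ends of the range of design angles. This leads them to bound trimmed sums of squared and of cubed spacings, the two extreme design points that survive trimming, and the probability of an empty sum. We show by Plancherel's identity that the relevant integrand has total variation $O(h^{-2})$ on the \emph{whole} range, where $h$ is the bandwidth. This is the order of the trivial bound on its supremum. The conditional squared bias and variance are then both controlled by the sum of all squared spacings, whose mean is an elementary double integral.

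For the lower bound, \cite{HM} perturb a Cauchy density by a modulated Fej\'er kernel. They bound the conditional density of $Y_j$ from below, estimate a $\chi^2$-distance by weighted Fourier integrals, and pass to the Hellinger distance. We keep their perturbation and its scaling, as well as their observation that it is invisible when $|X_j|$ is not too large. That observation and a union bound already suffice, and all the other steps can be dropped.

The remaining ingredients are also known. The variance bound and the Taylor argument for the regularization bias are as in \cite{HM}. Bounding a quadrature error by the variation is the idea of Koksma's inequality \cite[Ch.~2]{KN}. The sum of squared spacings is Greenwood's statistic \cite{Gr}, and we find its mean by Fubini's theorem in the manner of Robbins \cite{Ro}. Characteristic functions that agree near the origin are classical \cite[Ch.~XV]{Fe}; see \cite{BMR} for distinct laws with many common projections.

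Section \ref{sec:est} recalls the estimator and Section \ref{sec:bounds} states the risk bounds. Section \ref{sec:adapt} notes a consequence for unknown $\beta$. All proofs are in Section \ref{sec:proofs}, and none relies on a result of \cite{HM}.

We write $\psi_A(b)=\E e^{i\langle b,A_1\rangle}$, $I=[-\pi/2,\pi/2]$ and $e(z)=(\cos z,\sin z)$. The inverse Fourier transform of a function $G$ on $\R^2$ is $\check G(x)=(2\pi)^{-2}\int G(b)e^{i\langle x,b\rangle}\di b$. The symbol $\lesssim$ hides a constant that does not depend on $n$, on the tuning parameters or on the member $f_A$ of the class considered, and $\asymp$ means $\lesssim$ in both directions.

\section{The estimator}\label{sec:est}

With $Z_j=\arctan X_j$ and $U_j=Y_j\cos Z_j$, model \eqref{model} reads $U_j=\langle A_j,e(Z_j)\rangle$. Let $Z_{(1)}\le\dots\le Z_{(n)}$ be the ordered angles and let $U_{[j]}$ be the response that belongs to $Z_{(j)}$. Put $Z_{(0)}=-\pi/2$, $Z_{(n+1)}=\pi/2$ and
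\[
I_j=[Z_{(j)},Z_{(j+1)}],\qquad \Delta_j=Z_{(j+1)}-Z_{(j)},\qquad S=\sum_{j=0}^n\Delta_j^2 .
\]

\begin{ass}[Kernel]\label{kernel}
For some $\ell\in\N_0$, the function $w\in C^{\ell+1}(\R)$ is real and even and vanishes outside $[-1,1]$. Moreover $|w|\le1$, $w(0)=1$ and $w^{(k)}(0)=0$ for $1\le k\le\ell$.
\end{ass}

For a bandwidth $h>0$ define
\[
K(u;h)=\frac1{(2\pi)^2}\int_\R w(th)\,|t|\,e^{itu}\di t,\qquad\text{so that}\quad |K(u;h)|\le h^{-2}.
\]
For a trimming level $\delta\ge0$ let $J$ be the set of those $j\in\{1,\dots,n-1\}$ for which $I_j\subseteq[-\pi/2+\delta,\pi/2-\delta]$. The Priestley--Chao type estimator of \cite{HM} is
\begin{equation}\label{est}
\hat f_A(a;h,\delta)=\sum_{j\in J}K\big(U_{[j]}-\langle a,e(Z_{(j)})\rangle;h\big)\,\Delta_j .
\end{equation}
Given the $\sigma$-field $\sigma_Z$ generated by the angles, its summands are independent and its mean is the Riemann sum $\sum_{j\in J}g(Z_{(j)})\Delta_j$ of the function
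\begin{equation}\label{g}
g(z)=\E K\big(\langle A_1-a,e(z)\rangle;h\big)=\frac1{(2\pi)^2}\int_\R w(th)\,|t|\,\phi\big(te(z)\big)\di t .
\end{equation}
Here $\phi(b)=e^{-i\langle a,b\rangle}\psi_A(b)$. Set $W(b)=w(|b|)$ and $L=\check W$. The function $L$ is real and continuous and vanishes at infinity. The substitution $b=te(z)$, for which $\mathrm{d}b=|t|\di t\di z$, and Fubini's theorem give
\begin{equation}\label{tilde}
\tilde f_A(a;h):=\int_I g(z)\di z=\frac1{(2\pi)^2}\int_{\R^2}W(hb)\,\phi(b)\di b=\int_{\R^2}L(x)\,f_A(a+hx)\di x .
\end{equation}

\section{Upper and lower risk bounds}\label{sec:bounds}

We work with the smoothness class of \cite{HM}.

\begin{definition}
Let $a\in\R^2$ and $\alpha,c_A,c_B,r_A,c_M>0$, and let $s$ be the largest integer strictly below $\alpha$. The class $\cF=\cF(a,\alpha,c_A,c_B,r_A,c_M)$ consists of the densities $f_A\le c_M$ on $\R^2$ which are $s$ times continuously differentiable in the open disc of radius $r_A$ about $a$, with
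\begin{equation}\label{holder}
|\partial^\gamma f_A(a+x)-\partial^\gamma f_A(a)|\le c_A|x|^{\alpha-s},\qquad |x|<r_A,
\end{equation}
for all multi-indices $\gamma$ of order $|\gamma|=s$, and for which $\psi_A$ is weakly differentiable, with
\begin{equation}\label{fourier}
\int_\R\esssup_{b_1\in\R}|\nabla\psi_A(b_0,b_1)|\di b_0\le c_B .
\end{equation}
\end{definition}

\begin{thm}\label{upper}
Let Assumption \ref{design} hold with $\beta>1$ and Assumption \ref{kernel} with $\ell\ge2s$. In the case $\ell\le\alpha\le1$ suppose also that
\begin{equation}\label{moment}
\int_{\R^2}|x|^\alpha|L(x)|\di x<\infty .
\end{equation}
If $h\asymp n^{-\frac1{(\alpha+2)(\beta+1)}}$ and $0\le\delta\lesssim n^{-\frac1{\beta+1}}$, then
\[
\sup_{f_A\in\cF}\E_{f_A}\big|\hat f_A(a;h,\delta)-f_A(a)\big|^2\lesssim n^{-\frac{2\alpha}{(\alpha+2)(\beta+1)}} .
\]
\end{thm}

No estimator has a better rate.

\begin{thm}\label{lower}
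Let Assumption \ref{design} hold and let $c_B>2$, the other parameters of $\cF$ being arbitrary. There is $c>0$ such that for every $n\ge1$ and every estimator $\hat f_n$ based on $(X_j,Y_j)$, $j=1,\dots,n$,
\[
\sup_{f_A\in\cF}\E_{f_A}\big|\hat f_n(a)-f_A(a)\big|^2\ge c\,n^{-\frac{2\alpha}{(\alpha+2)(\beta+1)}} .
\]
\end{thm}

In \cite{HM} the upper bound is stated for $\delta\asymp n^{-1/(\beta+1)}$, and the lower bound for $a=0$ and sufficiently large $c_A$ and $c_B$. Theorem \ref{upper} includes the untrimmed estimator, $\delta=0$.

\medskip
\noindent\textit{The case $\ell\le\alpha\le1$.}\quad
This case arises only if $\ell=0$ or $\ell=\alpha=1$, so it has no bearing on the minimax rate. Condition \eqref{moment} is not listed in \cite{HM}, although the Taylor argument for the bias invoked there needs it. It cannot be omitted.

\begin{prop}\label{necessary}
Let $\alpha\le1$ and $c_B>2$. If \eqref{moment} fails while the other hypotheses of Theorem \ref{upper} hold, then
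\[
n^{\frac{2\alpha}{(\alpha+2)(\beta+1)}}\sup_{f_A\in\cF}\E_{f_A}\big|\hat f_A(a;h,\delta)-f_A(a)\big|^2\longrightarrow\infty .
\]
\end{prop}

Hence, among the kernels admitted in \cite[Theorem 3.1]{HM}, Theorem \ref{upper} covers exactly those for which that statement is true. An exception is $w(t)=(1-t^2)_+^{5/4}$, which satisfies Assumption \ref{kernel} with $\ell=0$. Here $L$ is the Bochner--Riesz kernel, a nonzero multiple of $|x|^{-9/4}J_{9/4}(|x|)$, and the Bessel function satisfies $J_\nu(r)=\sqrt{2/(\pi r)}\cos(r-\nu\pi/2-\pi/4)+O(r^{-3/2})$; see \cite[Ch.~IV]{SW}. So \eqref{moment} fails for $3/4\le\alpha\le1$.

\section{Adaptation}\label{sec:adapt}

Our risk bound depends on the design only through $S$, which is observed. This gives the rate of \cite[Proposition 4.1]{HM} for unknown $\beta$ without a search for a trimming level.

\begin{prop}\label{adapt}
Let $f_X$ and $w$ be as in Theorem \ref{upper}, and put $\hat h=S^{1/(2\alpha+4)}$. Then
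\[
\sup_{f_A\in\cF}\E_{f_A}\big|\hat f_A(a;\hat h,0)-f_A(a)\big|^2\lesssim n^{-\frac{2\alpha}{(\alpha+2)(\beta+1)}} .
\]
\end{prop}

We do not revisit the further results of \cite{HM} on the uniform risk and on unknown $\alpha$.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the risk bounds}

\begin{proof}[Proof of Theorem \ref{upper}]
We first bound the total variation $V(g)$ of $g$ on $I$. If $\phi$ is smooth, differentiation of \eqref{g} and the substitution $b=te(z)$ yield
\[
V(g)=\int_I|g'(z)|\di z\le\int_I\int_{|t|\le1/h}t^2\,\big|\nabla\phi\big(te(z)\big)\big|\di t\di z\le h^{-1}\int_{|b|\le1/h}|\nabla\phi(b)|\di b .
\]
The resulting bound on $V(g)$ holds in general. Indeed, mollifications of $\phi$ converge locally uniformly, their gradients converge locally in $L^1$, and $V$ is lower semicontinuous under pointwise convergence. Now $|\nabla\phi|\le|\nabla\psi_A|+|a|\,|\psi_A|$, and Plancherel's identity gives $\|\psi_A\|_2=2\pi\|f_A\|_2\le2\pi\sqrt{c_M}$. We apply \eqref{fourier} to the first term and the Cauchy--Schwarz inequality to the second, and obtain
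\begin{equation}\label{tv}
V(g)\le h^{-1}\big(2c_B\,h^{-1}+|a|\sqrt\pi\,h^{-1}\|\psi_A\|_2\big)\lesssim h^{-2}.
\end{equation}

Every cell $I_j$ has length at most $\sqrt S$. For $j\in J$, the term $g(Z_{(j)})\Delta_j$ therefore differs from $\int_{I_j}g$ by at most $\sqrt S$ times the variation of $g$ on $I_j$. A cell with $j\notin J$ contains a point within distance $\delta$ of an endpoint of $I$, so these cells have total length at most $2(\delta+\sqrt S)$. As $|g|\le h^{-2}$, it follows, also when $J$ is empty, that
\[
\Big|\sum_{j\in J}g(Z_{(j)})\Delta_j-\int_Ig\Big|\le\sqrt S\,V(g)+2(\delta+\sqrt S)\,h^{-2}.
\]
The conditional variance of \eqref{est} is at most $h^{-4}S$, since $|K|\le h^{-2}$. With \eqref{tv} we conclude that for all $h>0$ and $\delta\ge0$,
\begin{equation}\label{cond}
\E\Big[\big|\hat f_A(a;h,\delta)-\tilde f_A(a;h)\big|^2\,\Big|\,\sigma_Z\Big]\lesssim h^{-4}(S+\delta^2).
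\end{equation}
By Lemmas \ref{spacings} and \ref{bias} below, $\E S\lesssim n^{-2/(\beta+1)}$ and $|\tilde f_A(a;h)-f_A(a)|\lesssim h^\alpha$. So the risk is $\lesssim h^{2\alpha}+h^{-4}n^{-2/(\beta+1)}$, and both terms have the asserted order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
The Fej\'er density $p(u)=(1-\cos u)/(\pi u^2)$ has the characteristic function $\Lambda(t)=(1-|t|)_+$. The nonnegative functions $p_\pm(u)=p(u)(1\pm\cos2u)$ thus have the Fourier transforms
\[
\Lambda_\pm(t)=\Lambda(t)\pm\tfrac12\big(\Lambda(t-2)+\Lambda(t+2)\big).
\]
Both equal $\Lambda$ on $[-1,1]$; in particular $p_\pm$ are densities. Let $h=n^{-1/((\alpha+2)(\beta+1))}$ and $\eta=\varepsilon h^{\alpha+1}$, where $\varepsilon\in(0,1]$ will be small and independent of $n$. Consider the densities and characteristic functions
\begin{equation}\label{pair}
f_\pm(a+x)=\frac\eta h\,p(\eta x_0)\,p_\pm(x_1/h),\qquad
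\psi_\pm(b)=e^{i\langle a,b\rangle}\Lambda(b_0/\eta)\,\Lambda_\pm(hb_1).
\end{equation}
At $a$ the densities differ by $D=f_+(a)-f_-(a)=\varepsilon h^\alpha/(2\pi^2)$.

We check that $f_\pm\in\cF$. All derivatives of $p$ and $p_\pm$ are bounded, because $\Lambda$ and $\Lambda_\pm$ have compact support. As $\eta\le1/h$, the derivatives of $f_\pm$ of order $k\ge0$ are bounded by $C_k\varepsilon h^{\alpha-k}$, with $C_k$ depending only on $k$. By the cases $k=s$ and $k=s+1$, the left side of \eqref{holder} is at most
\[
C\varepsilon h^{\alpha-s}\min(1,|x|/h)\le C\varepsilon|x|^{\alpha-s},
\]
with $C$ depending only on $s$. Since $|\Lambda_\pm|\le1$ and $|\Lambda_\pm'|\le1$, the left side of \eqref{fourier} is at most
\[
\int_\R\Big(\eta^{-1}|\Lambda'(b_0/\eta)|+(h+|a|)\,\Lambda(b_0/\eta)\Big)\di b_0\le2+(1+|a|)\,\varepsilon .
\]
Finally $f_\pm\le C_0\varepsilon$. Hence $f_\pm\in\cF$ for small $\varepsilon$.

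Given $X_j=x$, the response $Y_j$ has the characteristic function $t\mapsto\psi_\pm(t,tx)$. If $|x|\le1/(\eta h)$, this does not depend on the sign: it vanishes for $|t|\ge\eta$, and $|htx|\le1$ for $|t|<\eta$. The two laws of the sample therefore coincide on the event $B=\{\max_j|X_j|\le1/(\eta h)\}$. By Assumption \ref{design},
\[
\Pb(B^c)\le2C_X\,n\,(\eta h)^{\beta+1}=2C_X\,\varepsilon^{\beta+1}\le\tfrac12
\]
for small $\varepsilon$. The sum of the risks at $f_+$ and $f_-$ is consequently at least
\[
\E_{f_+}\Big[\mathbf 1_B\Big(|\hat f_n(a)-f_+(a)|^2+|\hat f_n(a)-f_-(a)|^2\Big)\Big]\ge\Pb(B)\,\frac{D^2}2\ge\frac{\varepsilon^2h^{2\alpha}}{16\pi^4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{adapt}]
As $\hat h$ is $\sigma_Z$-measurable, \eqref{cond} and Lemma \ref{bias} bound the conditional risk by a multiple of $\hat h^{2\alpha}+\hat h^{-4}S=2S^{\alpha/(\alpha+2)}$. Now use Jensen's inequality and Lemma \ref{spacings}.
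\end{proof}

\subsection{Spacings}

\begin{lem}\label{spacings}
If Assumption \ref{design} holds with $\beta>1$, then $\E S\lesssim n^{-2/(\beta+1)}$.
\end{lem}

\begin{proof}
Let $\rho(z)=\pi/2-|z|$. The density of $Z_1$ satisfies
\[
\frac{f_X(\tan z)}{\cos^2z}\ge\frac{c_X\cos^\beta z}{(\cos z+|\sin z|)^{\beta+2}}\ge c_Z\,\rho(z)^\beta
\]
for some $c_Z>0$. By concavity, $\rho(z+u(y-z))\ge(1-u)\rho(z)$ for $y,z\in I$ and $0\le u\le1$. So $Z_1$ falls between $y$ and $z$ with probability at least $c\,|y-z|\,\rho(z)^\beta$, where $c=c_Z/(\beta+1)$.

Now $S$ is the area of the set of pairs $(y,z)\in I^2$ with no $Z_j$ between them. By symmetry we may restrict to the $y$ with $\rho(y)\le\rho(z)$, which form a set of measure $2\rho(z)$. Thus
\begin{align*}
\E S&\le2\int_I\int_{\{y\in I:\,\rho(y)\le\rho(z)\}}e^{-cn|y-z|\rho(z)^\beta}\di y\di z\\
&\le8\int_0^\infty\min\Big(u,\frac1{cnu^\beta}\Big)\di u=4\,\frac{\beta+1}{\beta-1}\,(cn)^{-\frac2{\beta+1}}.\qedhere
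\end{align*}
\end{proof}

\subsection{Regularization bias}

\begin{lem}\label{bias}
If $w$ is as in Theorem \ref{upper}, then $|\tilde f_A(a;h)-f_A(a)|\lesssim h^\alpha$ for all $h>0$ and $f_A\in\cF$.
\end{lem}

\begin{proof}
Write $f_A(a+x)=P(x)+R(x)$, where $P$ is the Taylor polynomial of degree $s$. By \eqref{holder}, $|R(x)|\lesssim|x|^\alpha$ for $|x|<r_A$. Since $0\le f_A\le c_M$, the polynomial $P$ is bounded on this disc uniformly over $\cF$, and so its coefficients are uniformly bounded. Hence
\begin{equation}\label{rem}
|R(x)|\lesssim\min(|x|^\alpha,|x|^s),\qquad x\in\R^2 .
\end{equation}
Assumption \ref{kernel} gives $|(w-1)^{(k)}(t)|\lesssim|t|^{\ell+1-k}$ for $k\le\ell+1$, so that by the chain rule
\begin{equation}\label{flat}
|\partial^\gamma(W-1)(b)|\lesssim|b|^{\ell+1-|\gamma|},\qquad b\ne0,\quad|\gamma|\le\ell+1 .
\end{equation}
The weak derivatives of $W$ up to order $\ell+1$ are therefore bounded and compactly supported. By Plancherel's identity $(1+|x|)^{\ell+1}L$ is square integrable, and by the Cauchy--Schwarz inequality $\int|x|^\kappa|L|<\infty$ for $0\le\kappa<\ell$.

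As $\ell\ge2s$ and $\alpha\le s+1$, we have $\alpha<\ell$ unless $\ell\le\alpha\le1$ or $\ell=\alpha=2$. So \eqref{moment} holds except possibly when $\ell=\alpha=2$, and $\int|x|^s|L|<\infty$ in all cases. We may thus differentiate $W(b)=\int L(x)e^{-i\langle x,b\rangle}\di x$ up to $s$ times at $0$. Since $W(b)=1+O(|b|^{\ell+1})$, the kernel $L$ has integral one and vanishing moments of orders $1,\dots,s$. Now \eqref{tilde} becomes
\begin{equation}\label{biasid}
\tilde f_A(a;h)-f_A(a)=\int L(x)\,R(hx)\di x ,
\end{equation}
and \eqref{rem} and \eqref{moment} give the claim. The case $\ell=\alpha=2$ is completed below.
\end{proof}

\subsection{Kernels of borderline smoothness}

Nothing in this subsection is needed when $\ell>\alpha$.

\begin{proof}[Proof of Lemma \ref{bias} for $\ell=\alpha=2$]
Let $\chi$ be smooth, compactly supported in $\{|x|<r_A\}$ and equal to one near $0$. In \eqref{biasid} we split $R$ into $R_1=\chi R$ and $R_2=(1-\chi)R$. The part $R_2$ vanishes near $0$ and is $\lesssim|x|$ by \eqref{rem}, so
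\[
\Big|\int L(x)R_2(hx)\di x\Big|\le\big\||x|^3L\big\|_2\cdot h^2\,\big\||x|^{-3}R_2\big\|_2\lesssim h^2 .
\]
The part $R_1$ is $C^1$ with compact support, and $|R_1(x)|\lesssim|x|^2$ and $|\nabla R_1(x)|\lesssim|x|$ by \eqref{holder}. Consider the compactly supported vector field $G(b)=b\,(W(b)-\chi(b))/|b|^2$. By \eqref{flat}, $|\partial^\gamma G(b)|\lesssim|b|^{2-|\gamma|}$ for $|\gamma|\le3$, so these derivatives lie in $L^{3/2}(\R^2)$. The Hausdorff--Young inequality gives $(1+|x|)^3\check G\in L^3(\R^2)$, and H\"older's inequality then gives $\int|x|\,|\check G|<\infty$. Since $L=\check\chi-i\operatorname{div}\check G$, integration by parts shows that
\[
\Big|\int L(x)R_1(hx)\di x\Big|\le\int|\check\chi(x)|\,|R_1(hx)|\di x+h\int|\check G(x)|\,|(\nabla R_1)(hx)|\di x\lesssim h^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{necessary}]
Neither \eqref{cond} nor Lemma \ref{spacings} uses \eqref{moment}, so we still have $\E|\hat f_A(a;h,\delta)-\tilde f_A(a;h)|^2\lesssim h^{2\alpha}$. It remains to show that $h^{-\alpha}\sup_\cF|\tilde f_A(a;h)-f_A(a)|\to\infty$ as $h\to0$.

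Fix $N>0$. As \eqref{moment} fails, there is a real $q\in C_c^\infty(\R^2\setminus\{0\})$ with $|q(x)|\le|x|^\alpha$ and $\int Lq>N$. Because $L$ vanishes at infinity, these properties persist when we subtract a sufficiently distant translate of $q$. We may therefore assume that $\int q=0$. The density $f_+$ in \eqref{pair}, with $h=1$ and small $\varepsilon$, provides a fixed $f_0\in\cF(a,\alpha,c_A/2,1+c_B/2,r_A,c_M/2)$ which is continuous and positive at $a$. Put
\[
f_h(a+x)=f_0(a+x)+\tfrac12c_A\,h^\alpha q(x/h).
\]
For small $h$ this is a density bounded by $c_M$ which satisfies \eqref{holder}, as $s=0$. The added term has the Fourier transform $h^{\alpha+2}e^{i\langle a,b\rangle}Q(hb)$ with a fixed Schwartz function $Q$, so it contributes $O(h^{\alpha+1})$ to \eqref{fourier}. Thus $f_h\in\cF$ for small $h$. Since $f_h(a)=f_0(a)$, formula \eqref{tilde} shows that the regularization biases at $f_h$ and $f_0$ differ by $\frac12c_Ah^\alpha\int Lq$. One of them exceeds $c_ANh^\alpha/4$ in absolute value, and $N$ was arbitrary.
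\end{proof}

\end{document}
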